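\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A.\hspace{-0.7mm}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
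\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\btx}{\widetilde{\mathbf{x}}}
\newcommand{\btz}{\widetilde{\mathbf{z}}}
\newcommand{\bhx}{\hat{\mathbf{x}}}
\newcommand{\blx}{\overline{\mathbf{x}}}
\newcommand{\blw}{\overline{\mathbf{w}}}
\newcommand{\blz}{\overline{\mathbf{z}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Optimal Constraint Violation for Decentralized Multi-Task\\ Stochastic Optimization With Compressed Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $n$ nodes that minimize a sum of stochastic convex costs, each in its own variable, subject to a convex constraint on every edge. Neighbors exchange only messages compressed with factor $\omega$. After $T$ iterations, the method of Singh, Cao, Diggavi and Ba\c{s}ar has suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$, with constants polynomial in $1/\omega$ and in the number of edges. We give a local algorithm whose $O(T^{-1/2})$ suboptimality bound depends on neither the graph nor $\omega$. Its largest violation over all edges is $O(\log(nT)/(\omega T))$ if the constraints are smooth, or if nodes may evaluate their own constraints freely. For nonsmooth constraints evaluated once per iteration, a term $O(\sqrt{\log(nT)/T})$ is added. We assume neither Slater's condition nor the existence of Lagrange multipliers. A lower bound for arbitrary algorithms shows that the rate $\log(nT)/(\omega T)$ is optimal on large networks, including the logarithm. The same violation bounds hold under two-point bandit feedback.
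\end{abstract}

\section{Introduction}

In decentralized optimization, data are spread over a network and each node talks only to its neighbors. Most of the theory concerns consensus, where all nodes must reach one common decision \cite{NO09}. In multi-task problems, neighbors need related but different decisions. Koppel, Sadler and Ribeiro \cite{KSR17} modeled this by an inequality constraint on every edge and solved the resulting problem by a stochastic saddle-point method.

Limited bandwidth makes it necessary to shorten the messages. Cao and Ba\c{s}ar \cite{CB20} analyzed the saddle-point method with quantization, which leaves an error that does not vanish. Singh, Cao, Diggavi and Ba\c{s}ar \cite{SCDB}, whose work is the closest to ours, removed this error by error-compensated compression \cite{SCJ18,KSJ19}. They proved suboptimality $O(T^{-1/2})$ and violation $O(T^{-1/4})$ without any constraint qualification. The same exponents were later obtained for an online version with link failures \cite{YC24}. We know of no better published bounds under the assumptions of \cite{SCDB}.

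Faster rates are known in neighboring settings. If Lagrange multipliers exist, primal-dual methods reach $O(T^{-1/2})$ for stochastic problems \cite{BDL23} and $O(1/T)$ with exact subproblem solutions \cite{YN17}. For consensus, communication sliding \cite{LLZ20} reaches accuracy $\epsilon$ with $O(1/\epsilon)$ uncompressed exchanges and $O(1/\epsilon^2)$ samples. These bounds grow with the norm of a multiplier, and under the assumptions of \cite{SCDB} there may be none. Without Slater's condition, Yu, Lee and Lee \cite{YLL26} obtain average violation $O(T^{-1/2}\log T)$ for a single learner with stochastic constraints. Safe-EF \cite{IAF25} handles compression and achieves $O(1/\sqrt{\omega T})$ for both criteria, but a server must collect the constraint values at every step. Finally, network decomposition solves packing, covering and some network design programs in $O(\epsilon^{-1}\log n)$ rounds \cite{KMW16,DN17}. It does so by gathering entire subproblems through messages of unbounded size.

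This leaves open how small the violation can be when the problem is merely feasible, the costs are sampled, and a node sends one compressed vector per iteration.

\subsection{Contributions}

Table~\ref{tab} summarizes our results.

\begin{itemize}
\item \emph{Sample feedback} (Theorem~\ref{thm:sample}). With the assumptions and the per-iteration budget of \cite{SCDB}, we reduce the violation from $T^{-1/4}$ to $\sqrt{\log(nT)/T}+\log(nT)/(\omega T)$. Compression thus affects only a lower-order term. The first term disappears for smooth constraints, such as the quadratic proximity constraints of \cite{KSR17,SCDB}. It also disappears if constraint evaluations are not rationed. The bounds hold for the maximum over edges and involve no degree, diameter or spectral gap.
\item \emph{Bandit feedback} (Theorem~\ref{thm:bandit}). With two cost values per sample, the violation is unchanged. The suboptimality grows by a factor of order $\sqrt d$ in dimension $d$, against $d$ in \cite{SCDB}.
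\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). For $n\ge T^2$, the worst-case violation of every algorithm is at least of order $\min\{1,\log n/(\omega T)\}$, even for affine constraints. Our suboptimality bound is also optimal up to an absolute constant.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Suboptimality & Violation\\
\midrule
\cite[Theorem 1]{SCDB} & $GR\sqrt m/(\omega\sqrt T)$ & $(G\tilde GR)^{1/2}\,\big(m/(\omega^2T)\big)^{1/4}$\\[2pt]
This paper, same assumptions and budget & $GR/\sqrt T$ & $\tilde Gr\big(\sqrt{L/T}+L/(\omega T)\big)$\\[2pt]
This paper, $\beta$-smooth constraints & $GR/\sqrt T$ & $(\tilde Gr+\beta r^2)L/(\omega T)$\\[2pt]
This paper, free constraint evaluations & $GR/\sqrt T$ & $\tilde GrL/(\omega T)$\\[2pt]
Lower bound, $n\ge \max\{T^2,2^{28}\}$ & $GR/\sqrt T$ & $\tilde Gr\min\{1,L/(\omega T)\}$\\
\bottomrule
\end{tabular}
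\caption{Bounds after $T$ iterations, up to absolute constants. Here $m$ is the number of edges, $L\asymp\log(nT)$, $r=R/\sqrt n$ is the radius of one node's domain, and $G,\tilde G$ bound the cost and constraint gradients. The first row shows leading terms, each with its best tuning.}
\label{tab}
\end{table}

The algorithm gives every node and edge a weight, which is doubled whenever a local residual becomes large. We show that the residual pays for the doubling in a common potential function. The weights therefore stay polynomially bounded, and each residual can become large only logarithmically often.

Several ingredients are borrowed. The local solver is Lan's sliding procedure \cite{Lan16,LLZ20}, and the extrapolated multiplier follows \cite{CP11}. Splitting with edge copies is standard for ADMM \cite{HLB15}, and our feasibility steps are of Polyak's type \cite{Pol69}. We use public copies \cite{KSJ19} together with an error memory \cite{SCJ18}, a combination also found in \cite{GIS24}, and repeated compression of the residual \cite{HCYY22}. Raising a penalty when a residual is large is an old device of augmented Lagrangian methods. Our use of it is inspired by exponential potentials \cite{SV24} and by the dual-weighted regularizers of Sherman \cite{She17}.

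\subsection{Paper Organization}

Section~\ref{sec:prob} sets up the model. Sections~\ref{sec:sample} and~\ref{sec:bandit} treat sample and bandit feedback, and Appendices~\ref{app:sample} and~\ref{app:bandit} prove the lemmas used there. Section~\ref{sec:lower} proves the lower bounds and states what remains open.

\section{Problem Formulation}\label{sec:prob}

The network is a simple undirected graph with nodes $[n]$ and a set $\mathcal E$ of $m\ge1$ edges. Node $i$ chooses $\bx_i\in\cX\subset\R^d$ and has expected cost $F_i(\bx_i)=\E_{\xi_i\sim\mathcal P_i}[f_i(\bx_i,\xi_i)]$, where $\mathcal P_i$ is unknown. We fix an order of the endpoints of each edge $e=(i,j)$. For vectors indexed by nodes we write $\bx_e=(\bx_i,\bx_j)$. For a vector $\by_e\in\R^{2d}$ attached to an edge, $\by_{e,i}\in\R^d$ is the half belonging to $i$. All norms are Euclidean, and $\Pi_{\cW}$ is the projection onto $\cW$.

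Each edge carries a function $g_e:\cX^2\to\R$ known to both endpoints. The problem is
\begin{equation}\label{eq:prob}
\min_{\bx\in\cX^n}\ F(\bx)=\sum_{i=1}^nF_i(\bx_i)\qquad\text{subject to}\qquad g_e(\bx_e)\le0\quad\text{for all }e\in\mathcal E .
\end{equation}
We assume that it has a solution $\bx^*$. As in \cite{SCDB}, the suboptimality of $\bx$ is the signed difference $F(\bx)-F(\bx^*)$. Its violation is
\[
\viol(\bx)=\max_{e\in\mathcal E}\,[g_e(\bx_e)]^+ .
\]

\begin{definition}[\cite{SCJ18}]\label{def:comp}
A possibly random map $\cC:\R^d\to\R^d$ is a compression operator with factor $\omega\in(0,1]$ if $\E\|\bx-\cC(\bx)\|^2\le(1-\omega)\|\bx\|^2$ for all $\bx$. Each call uses fresh randomness.
\end{definition}

We count three resources.
\begin{enumerate}
\item[(i)] Each node draws $S$ independent samples. Under \emph{sample feedback} it can compute $\nabla f_i(\cdot,\xi_i)$. Under \emph{bandit feedback} it sees only the values of $f_i(\cdot,\xi_i)$ at two points of $\cX$.
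\item[(ii)] Each endpoint of $e$ evaluates the pair $(g_e,\nabla g_e)$ at $N$ points of $\cX^2$.
\item[(iii)] There are $Q$ communication rounds. In each, a node broadcasts one output of $\cC$ to its neighbors. Nothing else is sent.
\end{enumerate}
An \emph{iteration} uses at most one unit of each resource. This is the budget of an iteration in \cite{SCDB}, except that an endpoint there needs only its own half of $\nabla g_e$.

\section{Compressed optimization with Sample feedback}\label{sec:sample}

\subsection{Algorithm: Sample Feedback}

Let $r$ bound the norms of points of $\cX$ and let $\tilde G$ bound $\|\nabla g_e\|$, as in A.\ref{a:set} and A.\ref{a:grad} below. We state and analyze the algorithm in units where
\begin{equation}\label{eq:units}
r=\tilde G=1 .
\end{equation}
These are reached by replacing $\cX$ with $\cX/r$, $f_i$ with $f_i(r\,\cdot,\xi_i)$, and $g_e$ with $g_e(r\,\cdot)/(\tilde Gr)$.

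Every edge keeps its own copy $\bz_e\in\cX^2$ of the pair $\bx_e$. Nodes work on their costs, edges work on $g_e(\bz_e)\le0$, and multipliers enforce the linear relations $\bx_e=\bz_e$. Both kinds of local work use the following recursion from \cite{Lan16}. Given a closed convex set $\cW$, a start $\bw_0\in\cW$, a target $\bv$, a length $M$ and directions $\bd_t$, put
\begin{equation}\label{eq:slide}
\bw_t=\Pi_{\cW}\Big(\frac{t\bw_{t-1}+2\bv-2\bd_t}{t+2}\Big)\quad(1\le t\le M),\qquad
\blw=\sum_{t=1}^M\theta_t\bw_t,\quad\theta_t=\frac{2(t+1)}{M(M+3)} .
\end{equation}
The weights $\theta_t$ sum to one.

\paragraph{Node step.}
$\mathsf{Node}_i(\bw_0,\bv,\eta)$ runs \eqref{eq:slide} on $\cW=\cX$ with length $M$ and $\bd_t=\eta\,\bg_t$. Here $\bg_t=\nabla f_i(\bw_{t-1},\xi_{i,t})$ uses a fresh sample. It returns $(\blw,\bw_M)$.

\paragraph{Edge step.}
$\mathsf{Edge}_e(\bw_0,\bv)$ returns two points and a number $\gamma\ge0$. There are two versions.
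\begin{itemize}
\item \emph{Type I (general constraints).} Run \eqref{eq:slide} on $\cW=\cX^2$, with a length $M'$ in place of $M$, and with $\bd_t=\frac t4a_t\nabla g_e(\bw_{t-1})$, where $a_t=[g_e(\bw_{t-1})]^+$. Return $(\blw,\bw_{M'},\gamma)$, where
\[
\gamma=\frac1{16}\sum_{t=1}^{M'}t\,\theta_t\big(a_t+\|\bw_t-\bw_{t-1}\|\big)^2 .
\]
\item \emph{Type II (smooth constraints).} Let $\bw$ be the projection of $\bv$ onto
\[
\{\bz\in\cX^2: g_e(\bw_0)+\ip{\nabla g_e(\bw_0)}{\bz-\bw_0}\le0\}.
\]
Return $(\bw,\bw,\frac14\|\bw-\bw_0\|^2)$. This uses one evaluation, so $M'=1$.
\end{itemize}

\begin{algorithm}[t]
\caption{Compressed Decentralized Optimization with Local Weight Doubling}\label{alg}
{\bf Parameters:} integers $K,M,M',\ell\ge1$, cost weight $b>0$, common starting point $\bx_0\in\cX$.\\
{\bf Initialize:} $\btx_i=\bhx_i=\bx_0$, $\bmu_i=\mathbf 0$, $p_i=1$ at each node; $\btz_e=(\bx_0,\bx_0)$, $\by_e=\mathbf 0$, $h_e=0$, $p_e=1/n$ at each edge.
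\begin{algorithmic}[1]
\FOR{block $k=1$ \textbf{to} $K$, in parallel over nodes $i$ and edges $e$}
\STATE $\bpi_e\leftarrow\by_e+\bhx_e-\btz_e$, \quad $\blam_i\leftarrow\sum_{e\ni i}p_e\bpi_{e,i}$, \quad $P_i\leftarrow p_i+\sum_{e\ni i}p_e$
\STATE $(\bx_i,\btx_i)\leftarrow\mathsf{Node}_i\big(\btx_i,\ \btx_i-\blam_i/(64P_i),\ b/(64P_i)\big)$
\STATE $(\bz_e,\btz_e,\gamma_e)\leftarrow\mathsf{Edge}_e\big(\btz_e,\ \btz_e+\bpi_e/4\big)$
\STATE Repeat $\ell$ times: broadcast $\bq_i=\cC(\bx_i+\bmu_i-\bhx_i)$ and set $\bhx_i\leftarrow\bhx_i+\bq_i$
\STATE Project $\bhx_i$ onto $\{\|\bx\|\le2\}$; then $\bdel_i\leftarrow\bx_i+\bmu_i-\bhx_i$; then $\bmu_i\leftarrow\bdel_i$
\STATE $\by_e\leftarrow\by_e+\bhx_e-\bz_e$, \quad $h_e\leftarrow h_e+\gamma_e$
\STATE If $\|\bmu_i\|>1$, reset the node: $\bmu_i\leftarrow\mathbf 0$, $p_i\leftarrow2p_i$
\STATE If $\|\by_e\|^2+16h_e>41^2$, reset the edge: $\by_e\leftarrow\mathbf 0$, $h_e\leftarrow0$, $p_e\leftarrow2p_e$
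\ENDFOR
\end{algorithmic}
{\bf Output:} the average $\blx_i$ of the $K$ values of $\bx_i$.
\end{algorithm}

Algorithm~\ref{alg} combines these steps. The vector $\bhx_i$ is the public copy of $\bx_i$, stored by $i$ and its neighbors. The memory $\bmu_i$ holds what $i$ has not yet managed to transmit. The vector $\by_e$ accumulates the disagreement between an edge and its endpoints, and $h_e$ accumulates a measure of the infeasibility of $\bz_e$. When one of these residuals is too large, it is discarded and the corresponding weight doubles.

\paragraph{Consistency of the edge variables.}
All variables of an edge $e=(i,j)$ are deterministic functions of $g_e$ and of the messages of $i$ and $j$. Both endpoints compute them and obtain the same values. Hence line 5 is the only communication, and no uncompressed first round is needed.

\subsection{Main Result: Sample Feedback}

We use the first three assumptions of \cite{SCDB}. Throughout, $\nabla$ may denote any fixed measurable choice of subgradient.

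\begin{assumption}\label{a:set}
$\cX$ is closed and convex, and $\|\bx\|\le r:=R/\sqrt n$ on $\cX$.
\end{assumption}
\begin{assumption}\label{a:convex}
Every $f_i(\cdot,\xi_i)$ is convex on $\cX$, and every $g_e$ is convex on $\cX^2$.
\end{assumption}
\begin{assumption}\label{a:grad}
$\E\|\nabla f_i(\bx,\xi_i)\|^2\le G_i^2$ on $\cX$ and $\|\nabla g_e\|\le\tilde G$ on $\cX^2$, with positive constants. We put $G^2=\sum_iG_i^2$.
\end{assumption}

Type II steps are used only when, in addition, every $g_e$ is differentiable with a $\beta$-Lipschitz gradient.

\begin{theorem}\label{thm:sample}
Assume A.\ref{a:set}--A.\ref{a:grad}. Run Algorithm~\ref{alg} with any $K,M,M'$, with $\ell=\lceil10/\omega\rceil$, and with $b=32\sqrt{nM/K}/G$ in the units \eqref{eq:units}. It uses $S=KM$ samples, $N=KM'$ constraint evaluations and $Q=K\ell\le11K/\omega$ communication rounds. Put $L=\log_2(2^{11}n^2\sqrt S)$ and
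\[
\psi(t)=\begin{cases}
\tilde Gr\big(54\,t/K+82\sqrt{t/N}\big)&\text{for type I steps},\\[2pt]
(54\,\tilde Gr+211\,\beta r^2)\,t/K&\text{for type II steps}.
\end{cases}
\]
Then
\begin{equation}\label{eq:gap}
\E[F(\blx)]-F(\bx^*)\le\frac{25\,GR}{\sqrt S},
\end{equation}
and, for every $s\ge0$,
\begin{equation}\label{eq:viol}
\E[\viol(\blx)]\le\psi(L),\qquad\Pr\big[\viol(\blx)>\psi(L+s)\big]\le2^{-s}.
\end{equation}
\end{theorem}

Thus a small relative error $\epsilon$ in both criteria costs $O(\epsilon^{-2})$ samples and $O(\omega^{-1}\epsilon^{-1}\log(n/\epsilon))$ communication rounds. The bounds of \cite{SCDB} require order $\epsilon^{-4}$ of each. In terms of iterations we obtain the following.

\begin{corollary}\label{cor:T}
Let $T\ge22/\omega$, $M=\ell$ and $K=\lfloor T/(2\ell)\rfloor$. In each case below, Algorithm~\ref{alg} ends within $T$ iterations and $\E[F(\blx)]-F(\bx^*)\le50\,GR/\sqrt T$. With absolute implied constants:
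\begin{enumerate}
\item[(a)] Type I steps with $M'=\ell$ give $\E[\viol(\blx)]=O\Big(\tilde Gr\sqrt{\frac{\log(nT)}T}+\tilde Gr\,\frac{\log(nT)}{\omega T}\Big)$.
\item[(b)] Type II steps give $\E[\viol(\blx)]=O\Big((\tilde Gr+\beta r^2)\frac{\log(nT)}{\omega T}\Big)$.
\item[(c)] If constraint evaluations are not counted, type I steps with $M'=K$ give $\E[\viol(\blx)]=O\Big(\tilde Gr\,\frac{\log(nT)}{\omega T}\Big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
A block needs $\ell$ iterations for lines 3--4 and $\ell$ for line 5. Since $T\ge2\ell$, we have $K\ge T/(4\ell)\ge\omega T/44$ and $T/4\le S\le T$. Now apply Theorem~\ref{thm:sample}.
\end{proof}

The method also benefits from regularity when it is present. The next statement is proved in Appendix~\ref{app:sample}.

\begin{corollary}\label{cor:reg}
(a) Suppose that $F(\bx^*)-F(\bx)\le\Lambda\frac{GR}{\tilde Gr}\viol(\bx)$ on $\cX^n$. This holds for some $\Lambda\ge0$ whenever Lagrange multipliers exist. If also $T\ge2\ell^2$, then Corollary~\ref{cor:T}(a) holds with $\log(n(1+\Lambda))$ in place of $\log(nT)$. The algorithm does not need to know $\Lambda$.

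(b) Suppose that some point of $\cX^n$ satisfies $g_e\le-\rho<0$ for all $e$, and that $\tau:=\psi(L+s)\le\rho$. Run the algorithm on the constraints $g_e+\tau$. Then $\blx$ is feasible for \eqref{eq:prob} with probability at least $1-2^{-s}$, and $\E[F(\blx)]-F(\bx^*)\le25GR/\sqrt S+2GR\,\tau/\rho$.
\end{corollary}

\subsection{Convergence analysis}

\subsubsection{Preliminaries}

We work in the units \eqref{eq:units}, so $R=\sqrt n$. The change of units preserves $GR$, divides violations by $\tilde Gr$, and turns $\beta$ into $\beta r/\tilde G$. It therefore suffices to prove Theorem~\ref{thm:sample} in these units.

The only property of the costs that we use is the following.
\begin{equation}\label{eq:oracle}
\begin{gathered}
F_i\text{ is convex, and for a query at any }\bw\in\cX\text{ the vector }\bg_t\text{ satisfies}\\
\E[\bg_t\mid\text{past}]\in\partial F_i(\bw),\qquad\E[\|\bg_t\|^2\mid\text{past}]\le G_i^2 .
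\end{gathered}
\end{equation}
In particular $F_i$ is $G_i$-Lipschitz. Likewise each $g_e$ is $1$-Lipschitz.

A superscript $k$ denotes the value of a variable at the end of block $k$, and a superscript $0$ its initial value. Thus $P_i^k$ is the weight used during block $k$, and it is determined before that block starts. The algorithm ensures that
\begin{equation}\label{eq:bounded}
\|\bmu_i^k\|\le1,\quad\|\bhx_i^k\|\le2,\quad\|\bdel_i^k\|\le4,\quad\|\by_e^k\|^2+16h_e^k\le41^2,\quad1\le P_i^k\le P_i^{k+1}\le2P_i^k .
\end{equation}
Hence all expectations below are finite. Define
\[
\ba_i^k=\bx_i^k-\btx_i^{k-1},\qquad\bDel_i^k=\bx_i^k+\bmu_i^{k-1}-\bhx_i^{k-1},\qquad\nu_i^k=\frac{16\,G_i^2}{M}\Big(\frac b{64P_i^k}\Big)^2 .
\]
These are the movement of node $i$, the vector it has to transmit, and the error of its local solver. For an array $\bv=(\bv_i^k)$ let $\|\bv\|_P^2=\E\sum_{k=1}^K\sum_iP_i^k\|\bv_i^k\|^2$, and put $V=\E\sum_{k=1}^K\sum_iP_i^k\nu_i^k$.

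Let $\alpha=1+\frac2{M(M+3)}$. Let $\alpha'=1+\frac2{M'(M'+3)}$ for type I steps and $\alpha'=1$ for type II steps. Both numbers are at most $3/2$. Our potential is
\begin{equation}\label{eq:Phi}
\Phi=\sum_ip_i\phi_i+\sum_ep_e\Big(\phi_e+\frac12\|\by_e+\bmu_e\|^2+4h_e\Big),
\end{equation}
where
\begin{align*}
\phi_i&=1+32\alpha\|\btx_i-\bx_i^*\|^2\ \in[1,193],\\
\phi_e&=1+32\alpha\|\btx_e-\bx_e^*\|^2+2\alpha'\|\btz_e-\bx_e^*\|^2\ \in[1,409].
\end{align*}
Here $\btx_e=(\btx_i,\btx_j)$ and $\bmu_e=(\bmu_i,\bmu_j)$. We write $\Phi^{k-1/2}$ for the value of $\Phi$ after line 7 of block $k$.

The local steps satisfy the following estimates. Inequality \eqref{eq:node} is essentially the sliding estimate of \cite{Lan16,LLZ20}.

\begin{lemma}\label{lem:local}
(a) Let $(\blw,\bw_+)=\mathsf{Node}_i(\bw_0,\bv,\eta)$ with fixed inputs, and let $\nu=16\eta^2G_i^2/M$. For every fixed $\bu\in\cX$,
\begin{equation}\label{eq:node}
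\E\Big[\eta\big(F_i(\blw)-F_i(\bu)\big)+\ip{\bw_0-\bv}{\blw-\bu}+\tfrac12\|\blw-\bw_0\|^2\Big]
\le\tfrac\alpha2\,\E\big[\|\bw_0-\bu\|^2-\|\bw_+-\bu\|^2\big]+\nu .
\end{equation}
Moreover,
\begin{equation}\label{eq:last}
\E\|\blw-\bw_+\|^2\le\tfrac{15}2\,\E\|\blw-\bw_0\|^2+10\nu .
\end{equation}
(b) Let $(\blw,\bw_+,\gamma)=\mathsf{Edge}_e(\bw_0,\bv)$. For every $\bu\in\cX^2$ with $g_e(\bu)\le0$,
\begin{equation}\label{eq:edge}
\gamma+\ip{\bw_0-\bv}{\blw-\bu}+\tfrac14\|\blw-\bw_0\|^2\le\tfrac{\alpha'}2\big(\|\bw_0-\bu\|^2-\|\bw_+-\bu\|^2\big).
\end{equation}
Moreover, $g_e(\blw)\le8\sqrt{\gamma/M'}$ for type I, and $g_e(\blw)\le2\beta\gamma$ for type II.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:sample}}

We follow the potential through a block. The first lemma covers lines 2--7, during which the weights are fixed.

\begin{lemma}\label{lem:block}
For $1\le k\le K$,
\[
\E\big[b\big(F(\bx^k)-F(\bx^*)\big)+\Phi^{k-1/2}-\Phi^{k-1}\big]\le\E\sum_iP_i^k\big(\|\bDel_i^k\|^2-32\|\ba_i^k\|^2+64\nu_i^k\big).
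\]
\end{lemma}

The second covers the resets. Apart from compression errors, doubling a weight does not raise the potential.

\begin{lemma}\label{lem:reset}
For $1\le k\le K$ and every realization, $\Phi^k-\Phi^{k-1/2}\le193\sum_iP_i^k\|\bdel_i^k\|^2$.
\end{lemma}

The third bounds everything related to compression by the movement of the nodes and the solver errors.

\begin{lemma}\label{lem:comp}
$\|\bDel\|_P^2+193\|\bdel\|_P^2\le32\big(\|\ba\|_P^2+V\big)$.
\end{lemma}

Sum Lemmas~\ref{lem:block} and~\ref{lem:reset} over $k$ and apply Lemma~\ref{lem:comp}. The terms in $\|\ba\|_P^2$ cancel, and convexity of $F$ gives
\[
bK\big(\E[F(\blx)]-F(\bx^*)\big)+\E\Phi^K\le\Phi^0+96V .
\]
Since $m\le n^2/2$, we have $\Phi^0\le193n+409m/n\le398n$. Since $P_i^k\ge1$, we have $V\le Kb^2G^2/(256M)=4n$. Also $bK=32\sqrt{nS}/G$. Therefore
\begin{equation}\label{eq:master}
\frac{32\sqrt{nS}}G\big(\E[F(\blx)]-F(\bx^*)\big)+\E\Phi^K\le782\,n .
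\end{equation}
As $\Phi^K\ge0$ and $782/32<25$, this proves \eqref{eq:gap}.

We turn to the constraints. Let $J-1$ be the largest number of resets made by any single node or edge. The potential is at least as large as each weight, and each weight starts at $1/n$ or more. Hence
\begin{equation}\label{eq:J}
2^J\le2n\,\Phi^K .
\end{equation}
By the Lipschitz property, $F(\blx)-F(\bx^*)\ge-2\sum_iG_i\ge-2G\sqrt n$. So \eqref{eq:master} gives $\E\Phi^K\le782n+64n\sqrt S\le846\,n\sqrt S$, and \eqref{eq:J} gives $\E[2^J]\le2^L$. The inequalities of Jensen and Markov now yield
\begin{equation}\label{eq:Jtail}
\E J\le L,\qquad\Pr[J>L+s]\le2^{-s}.
\end{equation}
It remains to convert resets into violation.

\begin{lemma}\label{lem:viol}
For every realization, $\viol(\blx)\le\psi(J)$.
\end{lemma}

The function $\psi$ is increasing and concave, so Lemma~\ref{lem:viol} and \eqref{eq:Jtail} prove \eqref{eq:viol}. \hfill$\square$

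\section{Compressed optimization with Bandit feedback}\label{sec:bandit}

As in \cite{SCDB}, querying perturbed points requires an interior.

\begin{assumption}\label{a:int}
$\cX$ contains a ball with known center $\bc_0$ and radius $r_0>0$.
\end{assumption}

\subsection{Algorithm: Bandit Feedback}

The usual approach restricts the iterates to a shrunken copy of $\cX$. That copy may contain no feasible point, so we shrink the argument of the cost instead. Let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere of $\R^d$. Put
\[
\sigma=\frac1{2\sqrt S},\qquad\zeta=\frac{\sigma r_0}2,\qquad\bc(\bx)=(1-\sigma)\bx+\sigma\bc_0 .
\]
For $\bx\in\cX$, the ball of radius $2\zeta$ around $\bc(\bx)$ lies in $\cX$. The bandit algorithm is Algorithm~\ref{alg} with two changes. In the definition of $b$, the constant $G$ is replaced by $\sqrt{2d}\,G$. In the node step, the gradient at $\bw$ is replaced by the two-point estimate
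\begin{equation}\label{eq:est}
\bg=\frac{(1-\sigma)d}{2\zeta}\Big(f_i\big(\bc(\bw)+\zeta\bu,\xi_i\big)-f_i\big(\bc(\bw)-\zeta\bu,\xi_i\big)\Big)\bu ,
\end{equation}
where $\bu$ is drawn afresh and uniformly from $\mathbb S$.

\subsection{Main Result: Bandit Feedback}

\begin{theorem}\label{thm:bandit}
Under A.\ref{a:set}--A.\ref{a:int}, the bandit algorithm satisfies \eqref{eq:viol} and
\[
\E[F(\blx)]-F(\bx^*)\le38\,GR\sqrt{d/S}.
\]
With the parameters of Corollary~\ref{cor:T}, its suboptimality is at most $76\,GR\sqrt{d/T}$ and the violation bounds (a)--(c) hold unchanged.
\end{theorem}

For comparison, \cite[Theorem 2]{SCDB} gives suboptimality of order at best $d\sqrt m\,GR/(\omega\sqrt T)$ and violation of order $T^{-1/4}$.

\subsection{Convergence analysis}

\subsubsection{Preliminaries}

Define $\widetilde F_i(\bx)=\E[F_i(\bc(\bx)+\zeta\bv)]$ for $\bx\in\cX$, with $\bv$ uniform on $\mathbb B$. A second moment linear in $d$ for two-point estimates is due to Shamir \cite{Sha17}. We use the Poincar\'e inequality, as in \cite{ACPT24}, to obtain it under A.\ref{a:grad}.

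\begin{lemma}\label{lem:bandit}
The function $\widetilde F_i$ and the estimate \eqref{eq:est} satisfy \eqref{eq:oracle} with $2dG_i^2$ in place of $G_i^2$. Moreover $|\widetilde F_i-F_i|\le2\sigma rG_i$ on $\cX$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:bandit}}

By Lemma~\ref{lem:bandit}, the proof of Theorem~\ref{thm:sample} applies to the cost $\widetilde F=\sum_i\widetilde F_i$ with the original domain and constraints. This gives \eqref{eq:viol}, which does not involve $G$. Since $\bx^*$ is feasible, it also gives $\E[\widetilde F(\blx)]-\widetilde F(\bx^*)\le25GR\sqrt{2d/S}$. Finally, $|\widetilde F-F|\le2\sigma r\sum_iG_i\le GR/\sqrt S$ and $25\sqrt2+2<38$. \hfill$\square$

\section{Lower bounds}\label{sec:lower}

In this section an algorithm is any collection of local rules. Every node knows the graph, $\cX$, all constants and its incident constraints. It may compute without limit, use randomness shared with the other nodes, and feed any function of its history to $\cC$. Staying silent counts as sending $\cC(\mathbf 0)=\mathbf 0$. At the end, node $i$ outputs $\blx_i\in\cX$.

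\begin{theorem}\label{thm:lower}
(a) For every graph and every algorithm that draws at most $S$ samples per node, some instance satisfying A.\ref{a:set}--A.\ref{a:grad} has $\E[F(\blx)]-F(\bx^*)\ge GR/(8\sqrt S)$.

(b) Let $\omega Q\ge1$ and $n\ge2^{14}\omega Q$. There are a graph with at most $n$ nodes and maximum degree $3$, a set $\cX\subset\R^3$ within the ball of radius $r$, and a compression operator with factor $\omega$ for which the following holds. For every algorithm with $Q$ communication rounds, there are a feasible instance with zero costs and affine $\tilde G$-Lipschitz constraints, and an edge $e$, such that
\[
\E[g_e(\blx_e)]\ge\frac{\tilde Gr}{2600}\min\Big\{1,\frac{\log_2(n/(\omega Q))}{\omega Q}\Big\}.
\]
\end{theorem}

Let $T\ge22/\omega$ and $n\ge\max\{T^2,2^{28}\}$. Then $\log(n/(\omega T))$ and $\log(nT)$ are both of order $\log n$. Also $\viol\le2\sqrt2\,\tilde Gr$ always. So, in the worst case over networks with at most $n$ nodes and over compression operators with factor $\omega$, the optimal expected violation after $T$ iterations is
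\[
\Theta\Big(\tilde Gr\min\Big\{1,\frac{\log n}{\omega T}\Big\}\Big).
\]
This holds for smooth constraints with $\beta\le\tilde G/r$, and for general constraints when evaluations are free. Algorithm~\ref{alg} attains this rate and the optimal suboptimality together.

Part (a) is the classical testing argument \cite{NY83}. Part (b) uses the fact that a graph of large girth looks locally like a tree, as in the lower bounds for coloring and orientation in \cite{Lin92,BE10}. Subdividing edges to gain a factor $1/\epsilon$ is also a known device; see \cite{CL23} and the references there. We need one result from graph theory.

\begin{fact}[\cite{ES63}]\label{fact:girth}
For every integer $\kappa\ge3$ there is a $3$-regular graph with girth at least $\kappa$ and at most $2^{\kappa+1}$ nodes.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\cX=[-r,r]$, $g_e\equiv0$ and $f_i(x,\xi)=\frac G{\sqrt n}(r+\xi x)$. Let $\xi_i\in\{\pm1\}$ have mean $\chi_i\tau$, where $\tau=1/(4\sqrt S)$ and the $\chi_i$ are independent uniform signs. The suboptimality equals $\frac{G\tau}{\sqrt n}\sum_i(r+\chi_i\overline x_i)$. The laws of all the data under $\chi_i=1$ and under $\chi_i=-1$ have Kullback--Leibler divergence at most $S\tau\ln\frac{1+\tau}{1-\tau}\le3S\tau^2=3/16$. By Pinsker's inequality their total variation distance is below $1/2$, so $\E[\chi_i\overline x_i]\ge-r/2$. The suboptimality averaged over the signs is therefore at least $GR\tau/2$, and some choice of signs attains this.

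(b) By scaling we may take $r=1$ and $\tilde G=\sqrt2$. Let $\cC(\bx)$ equal $\bx$ with probability $\omega$ and $\mathbf 0$ otherwise, with independent coins for all nodes and rounds. This satisfies Definition~\ref{def:comp}.

\emph{The graph.} Put
\[
D=\lceil22\omega Q\rceil,\qquad\kappa=\Big\lfloor\frac12\log_2\frac n{\omega Q}\Big\rfloor,\qquad s=\Big\lceil\frac{2D+4}\kappa\Big\rceil .
\]
Then $22\le D\le23\omega Q$, $\kappa\ge7$ and $s\le D$. Take a graph from Fact~\ref{fact:girth}, with $n_0$ nodes, and replace each edge by a path of $s$ edges. The result has $m=3sn_0/2$ edges, $m-n_0/2$ nodes, and girth at least $2D+4$. It has at most $n$ nodes, because $m\le69\,\omega Q\,2^\kappa\le69\sqrt{n\omega Q}\le n$.

\emph{The instances.} Let $\cX=\{\bx\in\R^3:\bx\ge0,\ x_1+x_2+x_3\le1\}$. Each node $i$ assigns a different coordinate $x_{i,e}$ to each incident edge $e$. An edge $e=(i,j)$ is \emph{active} if its constraint function is $c_e=1-x_{i,e}-x_{j,e}$. An inactive edge has the zero function.

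In the instance $I_e$, the active edges are those with an endpoint at distance less than $D$ from $\{i,j\}$. They lie in the subgraph induced by the ball of radius $D+1$ around $i$. This subgraph is a tree, since the girth exceeds $2D+3$. Root the tree, and let every non-root node put mass $1$ on the edge to its parent. This shows that $I_e$ is feasible.

Let $I$ be the instance in which all edges are active. It is infeasible, but the local rules can still be run on it, after extending them arbitrarily where they are undefined. Every output satisfies $\sum_ec_e\ge m-(m-n_0/2)=m/(3s)$. Hence some edge $e=(i,j)$ has $\E_I[c_e]\ge1/(3s)$. Fix this edge.

\emph{Coupling.} Run the algorithm on $I$ and on $I_e$ with the same randomness and the same coins. Call a node \emph{informed} once its input or history differs between the two runs. The initially informed nodes are at distance at least $D$ from $i$ and from $j$. Any other node first becomes informed in a round in which the coin of an already informed neighbor succeeds.

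Suppose that $i$ becomes informed. Tracing back, we find a simple path of $D$ edges ending at $i$ whose first $D$ nodes have successful coins in $D$ increasing rounds. By a union bound, this has probability at most
\[
3\cdot2^{D-1}\binom QD\omega^D\le\frac32\Big(\frac{2\mathrm e\,\omega Q}D\Big)^D\le\frac32\,4^{-D}.
\]
The same holds for $j$. An uninformed node gives the same output in both runs, and coordinates lie in $[0,1]$. Since $18s\le18D\le4^D$,
\[
\E_{I_e}[c_e]\ge\frac1{3s}-3\cdot4^{-D}\ge\frac1{6s}.
\]
Finally, $s\le2\max\{1,50\omega Q/\kappa\}$ and $\kappa\ge\frac13\log_2(n/(\omega Q))$. The claim follows because $1800\sqrt2<2600$.
\end{proof}

\paragraph{What remains open.}
For nonsmooth constraints, a term $\tilde Gr/\sqrt N$ is needed by methods that stay in the span of the observed subgradients. The standard example \cite{NY83} has two nodes, the ball of radius $r$ in dimension $d=2N+1$, and $g(\bx_1,\bx_2)=\tilde G\max_a(r/\sqrt d-x_{1,a})$. Each evaluation reveals one coordinate direction, so some coordinate of $\bx_1$ stays zero. Our corresponding term is larger by a factor of order $\sqrt L$, and we do not know whether this factor is necessary. Also, Theorem~\ref{thm:lower}(b) concerns large networks and a worst-case operator. We make no claim of optimality for a fixed small network or for a specific operator such as $Top_k$. The absolute constants in Algorithm~\ref{alg} were chosen for the proof and have not been tuned numerically.

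\appendix

\section{Technical Details for Section~\ref{sec:sample}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We first analyze \eqref{eq:slide} for arbitrary directions. Write $s_t=\|\bw_t-\bw_{t-1}\|$. The point $\bw_t$ minimizes the function
\[
\ip{\bd_t}{\bw}+\tfrac12\|\bw-\bv\|^2+\tfrac t4\|\bw-\bw_{t-1}\|^2
\]
over $\cW$, and this function is $\frac{t+2}2$-strongly convex. So for $\bu\in\cW$,
\[
\ip{\bd_t}{\bw_t-\bu}+\tfrac t4s_t^2+\tfrac12\|\bw_t-\bv\|^2-\tfrac12\|\bu-\bv\|^2\le\tfrac t4\|\bw_{t-1}-\bu\|^2-\tfrac{t+2}4\|\bw_t-\bu\|^2 .
\]
Multiply by $\theta_t$ and sum over $t$. The right side telescopes. With
\[
H(\bu)=\sum_t\theta_t\big(\ip{\bd_t}{\bw_t-\bu}+\tfrac t4s_t^2\big),
\]
convexity of the squared norm gives
\begin{equation}\label{eq:s1}
H(\bu)+\tfrac12\|\blw-\bv\|^2-\tfrac12\|\bu-\bv\|^2\le\tfrac{\alpha-1}2\|\bw_0-\bu\|^2-\tfrac\alpha2\|\bw_M-\bu\|^2 .
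\end{equation}
Expanding the two squares on the left around $\bw_0$, we obtain
\begin{equation}\label{eq:s2}
H(\bu)+\ip{\bw_0-\bv}{\blw-\bu}+\tfrac12\|\blw-\bw_0\|^2\le\tfrac\alpha2\big(\|\bw_0-\bu\|^2-\|\bw_M-\bu\|^2\big).
\end{equation}
We also note that $\sum_t\theta_t/t\le4/M$.

(a) By \eqref{eq:oracle} and the Lipschitz property of $F_i$,
\[
\E\ip{\bg_t}{\bw_t-\bu}\ge\E\big[F_i(\bw_{t-1})-F_i(\bu)-\|\bg_t\|s_t\big]\ge\E\big[F_i(\bw_t)-F_i(\bu)-(G_i+\|\bg_t\|)s_t\big].
\]
Next, $\eta(G_i+\|\bg_t\|)s_t-\frac t4s_t^2\le\eta^2(G_i+\|\bg_t\|)^2/t$, and the right side has mean at most $4\eta^2G_i^2/t$. By convexity of $F_i$,
\begin{equation}\label{eq:s3}
\E H(\bu)\ge\eta\,\E\big[F_i(\blw)-F_i(\bu)\big]-\nu .
\end{equation}
Together with \eqref{eq:s2}, this proves \eqref{eq:node}.

For \eqref{eq:last}, let $\bu$ minimize the $1$-strongly convex function $\eta F_i+\frac12\|\cdot-\bv\|^2$ over $\cX$. This point does not depend on the samples. By \eqref{eq:s1}, \eqref{eq:s3} and $1\le\alpha\le3/2$,
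\[
\E\big[\tfrac12\|\blw-\bu\|^2+\tfrac12\|\bw_M-\bu\|^2\big]\le\tfrac14\|\bw_0-\bu\|^2+\nu .
\]
Inserting $\|\bw_0-\bu\|^2\le\frac32\|\blw-\bu\|^2+3\|\blw-\bw_0\|^2$ gives
\[
\E\big[\tfrac18\|\blw-\bu\|^2+\tfrac12\|\bw_M-\bu\|^2\big]\le\tfrac34\,\E\|\blw-\bw_0\|^2+\nu .
\]
Now \eqref{eq:last} follows from the triangle inequality and $(x+y)^2\le10(x^2/8+y^2/2)$.

(b) Consider type I. Since $g_e(\bu)\le0$, convexity gives $a_t\ip{\nabla g_e(\bw_{t-1})}{\bw_{t-1}-\bu}\ge a_t^2$. Since $\|\nabla g_e\|\le1$,
\[
\ip{\bd_t}{\bw_t-\bu}+\tfrac t4s_t^2\ge\tfrac t4\big(a_t^2-a_ts_t+s_t^2\big)\ge\tfrac t{16}(a_t+s_t)^2 .
\]
Thus $H(\bu)\ge\gamma$, and \eqref{eq:s2} with length $M'$ implies \eqref{eq:edge}. Also $g_e(\bw_t)\le a_t+s_t$. Convexity and the Cauchy--Schwarz inequality give
\[
g_e(\blw)\le\sum_t\theta_t(a_t+s_t)\le\Big(16\gamma\sum_t\theta_t/t\Big)^{1/2}\le8\sqrt{\gamma/M'} .
\]

For type II, the set onto which we project contains $\bu$, by convexity. Hence $\ip{\bw-\bv}{\bw-\bu}\le0$, and
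\[
\ip{\bw_0-\bv}{\bw-\bu}\le\ip{\bw_0-\bw}{\bw-\bu}=\tfrac12\big(\|\bw_0-\bu\|^2-\|\bw-\bu\|^2-\|\bw-\bw_0\|^2\big).
\]
This is \eqref{eq:edge}. The linearization of $g_e$ at $\bw_0$ is nonpositive at $\bw$, so smoothness gives $g_e(\bw)\le\frac\beta2\|\bw-\bw_0\|^2=2\beta\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $p_i,p_e$ be the weights at the start of block $k$, and condition on the history up to that time. Apply \eqref{eq:node} to line 3 with $\bu=\bx_i^*$, and multiply by $64P_i^k$. Apply \eqref{eq:edge} to line 4 with $\bu=\bx_e^*$, and multiply by $4p_e$. Sum over all nodes and edges. The inner products add up to
\[
\sum_i\ip{\blam_i^k}{\bx_i^k-\bx_i^*}-\sum_ep_e\ip{\bpi_e^k}{\bz_e^k-\bx_e^*}=\sum_ep_e\ip{\bpi_e^k}{\bx_e^k-\bz_e^k}.
\]
For any node vectors $\bv_i$ we have
\begin{equation}\label{eq:P}
\sum_iP_i^k\|\bv_i\|^2=\sum_ip_i\|\bv_i\|^2+\sum_ep_e\|\bv_e\|^2 .
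\end{equation}
So the distance terms combine into differences of $\phi_i$ and $\phi_e$. Taking full expectations,
\begin{multline}\label{eq:b1}
\E\Big[b\big(F(\bx^k)-F(\bx^*)\big)+\sum_ip_i(\phi_i^k-\phi_i^{k-1})+\sum_ep_e\big(\phi_e^k-\phi_e^{k-1}+4\gamma_e^k+U_e\big)\Big]\\
\le\E\sum_iP_i^k\big(64\nu_i^k-32\|\ba_i^k\|^2\big),
\end{multline}
where $U_e=\ip{\bpi_e^k}{\bx_e^k-\bz_e^k}+\|\bz_e^k-\btz_e^{k-1}\|^2$.

Let $\bY$ and $\bY'$ be the values of $\by_e+\bmu_e$ at the start of the block and after line 7. Lines 2, 6 and 7 give
\[
\bY'-\bY=\bx_e^k-\bz_e^k,\qquad\bY'-\bpi_e^k=\bDel_e^k-(\bz_e^k-\btz_e^{k-1}).
\]
Consequently
\begin{align*}
\ip{\bpi_e^k}{\bx_e^k-\bz_e^k}&=\tfrac12\|\bY'\|^2-\tfrac12\|\bY\|^2+\tfrac12\|\bY-\bpi_e^k\|^2-\tfrac12\|\bY'-\bpi_e^k\|^2\\
&\ge\tfrac12\|\bY'\|^2-\tfrac12\|\bY\|^2-\|\bDel_e^k\|^2-\|\bz_e^k-\btz_e^{k-1}\|^2 .
\end{align*}
That is, $U_e\ge\frac12\|\bY'\|^2-\frac12\|\bY\|^2-\|\bDel_e^k\|^2$. Insert this into \eqref{eq:b1}. Line 7 increases $h_e$ by $\gamma_e^k$, and $\sum_ep_e\|\bDel_e^k\|^2\le\sum_iP_i^k\|\bDel_i^k\|^2$ by \eqref{eq:P}. The lemma follows.
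\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Let $p_i,p_e,\by_e,h_e$ denote the values after line 7, and write $\bdel=\bdel^k$. At that time $\bmu_i=\bdel_i$. Lines 8--9 do not change $\phi_i$ or $\phi_e$. We bound the increase of each summand of \eqref{eq:Phi}.

If node $i$ is reset, then $\|\bdel_i\|>1$, and its summand grows by $p_i\phi_i\le193\,p_i\|\bdel_i\|^2$. Otherwise its summand is unchanged.

If edge $e$ is not reset, then $\|\by_e\|\le41$. Its summand changes only through endpoints $i$ that are reset. Each of these contributes
\[
\tfrac12p_e\big(\|\by_{e,i}\|^2-\|\by_{e,i}+\bdel_i\|^2\big)\le41\,p_e\|\bdel_i\|\le41\,p_e\|\bdel_i\|^2 .
\]

If edge $e$ is reset, its new summand is at most $2p_e(\phi_e+\frac12\|\bdel_e\|^2)$. We have $\frac12\|\by_e+\bdel_e\|^2\ge\frac14\|\by_e\|^2-\frac12\|\bdel_e\|^2$, so the increase is at most
\[
p_e\Big(\phi_e-\tfrac14\big(\|\by_e\|^2+16h_e\big)+\tfrac32\|\bdel_e\|^2\Big)\le\tfrac32\,p_e\|\bdel_e\|^2 .
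\]
The last step uses the reset condition and $\phi_e\le409<41^2/4$.

Summing these bounds and using \eqref{eq:P} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The residual $\bx_i+\bmu_i-\bhx_i$ equals $\bDel_i^k$ before line 5. Each repetition multiplies its conditional mean square by at most $1-\omega$. The projection in line 6 cannot increase its norm, because $\|\bx_i^k+\bmu_i^{k-1}\|\le2$. The weight $P_i^k$ is fixed before these steps, and $(1-\omega)^\ell\le\mathrm e^{-10}<10^{-4}$. Hence
\begin{equation}\label{eq:c1}
\|\bdel\|_P\le\|\bDel\|_P/100 .
\end{equation}

Set $\bx_i^0=\bx_0$ and $\bdel_i^0=\bmu_i^{-1}=\mathbf 0$. Then $\bhx_i^{k-1}=\bx_i^{k-1}+\bmu_i^{k-2}-\bdel_i^{k-1}$ for all $k\ge1$, so
\[
\bDel_i^k=\ba_i^k+(\btx_i^{k-1}-\bx_i^{k-1})+\bmu_i^{k-1}+\bdel_i^{k-1}-\bmu_i^{k-2}.
\]
The arrays $\btx-\bx$, $\bmu$ and $\bdel$ vanish at indices $k\le0$. Since $P_i^{k+1}\le2P_i^k$, delaying such an array by one block multiplies its norm $\|\cdot\|_P$ by at most $\sqrt2$. Also $\|\bmu_i^k\|\le\|\bdel_i^k\|$. By the triangle inequality,
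\[
\|\bDel\|_P\le\|\ba\|_P+\sqrt2\,\|\btx-\bx\|_P+(2\sqrt2+2)\|\bdel\|_P .
\]
With \eqref{eq:c1}, this gives $0.95\,\|\bDel\|_P\le\|\ba\|_P+\sqrt2\,\|\btx-\bx\|_P$.

Applying \eqref{eq:last} conditionally in each block gives $\|\btx-\bx\|_P^2\le\frac{15}2\|\ba\|_P^2+10V$. Using $(x+y)^2\le5x^2+\frac54y^2$, we get
\[
0.95^2\,\|\bDel\|_P^2\le5\|\ba\|_P^2+\tfrac52\|\btx-\bx\|_P^2\le25\big(\|\ba\|_P^2+V\big).
\]
By \eqref{eq:c1}, the left side of the lemma is at most $1.02\,\|\bDel\|_P^2$. Since $1.02\cdot25/0.95^2<32$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:viol}]
Fix an edge $e$ and let $\blz_e=\frac1K\sum_k\bz_e^k$. Since $g_e$ is convex and $1$-Lipschitz,
\begin{equation}\label{eq:v1}
Kg_e(\blx_e)\le K\|\blx_e-\blz_e\|+Kg_e(\blz_e)\le\Big\|\sum_k(\bx_e^k-\bhx_e^k)\Big\|+\Big\|\sum_k(\bhx_e^k-\bz_e^k)\Big\|+\sum_kg_e(\bz_e^k).
\end{equation}

For an endpoint $i$, line 6 gives $\bx_i^k-\bhx_i^k=\bdel_i^k-\bmu_i^{k-1}$. The sum of these vectors over $k$ is $\bmu_i^K+\sum_k(\bdel_i^k-\bmu_i^k)$. The last sum has at most $J-1$ nonzero terms, each of norm at most $4$. So the first term on the right of \eqref{eq:v1} is at most $4\sqrt2\,J$.

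Cut the sequence of blocks after each reset of $e$. This produces at most $J$ intervals. Over one interval, the sum of $\bhx_e^k-\bz_e^k$ equals the value of $\by_e$ after line 7 of the last block of the interval. By \eqref{eq:bounded}, its norm is at most $41+3\sqrt2$. So the second term is at most $(41+3\sqrt2)J$.

For the third term, we always have $g_e(\bz_e^k)\le\|\bz_e^k-\bx_e^*\|\le2\sqrt2$. The blocks in which $e$ is reset therefore contribute at most $2\sqrt2\,J$. Over the other blocks of one interval, the $\gamma_e^k$ sum to at most $41^2/16$. Over all other blocks they thus sum to at most $41^2J/16$. By Lemma~\ref{lem:local}(b) and the Cauchy--Schwarz inequality, these blocks contribute at most
\[
8\sqrt{\frac K{M'}\cdot\frac{41^2J}{16}}=82K\sqrt{\frac JN}\quad\text{for type I},\qquad\quad
2\beta\cdot\frac{41^2J}{16}\le211\beta J\quad\text{for type II}.
\]
Add the three bounds, use $41+9\sqrt2<54$, and divide by $K$.
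\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
(a) Here $N=S$, and $K\ge\ell$ gives $K\ge\sqrt S$. In the units \eqref{eq:units}, Lemma~\ref{lem:viol} and $J\ge1$ give $\viol(\blx)\le136J/\sqrt S$. The hypothesis then yields $F(\blx)-F(\bx^*)\ge-136\Lambda G\sqrt{n/S}\,J$. By \eqref{eq:master} and \eqref{eq:J},
\[
2^{\E J}\le2n\,\E\Phi^K\le2n^2(782+4352\Lambda)\,\E J .
\]
Since $x\le2\cdot2^{x/2}$, it follows that $\E J=O(\log(n(1+\Lambda)))$. Finally, $\E[\viol(\blx)]\le\psi(\E J)$.

(b) Let $\bx^\circ$ be the given point. The point $(1-\tau/\rho)\bx^*+(\tau/\rho)\bx^\circ$ satisfies the tightened constraints, and its cost is at most $F(\bx^*)+2GR\tau/\rho$. Apply Theorem~\ref{thm:sample} to the tightened problem. If its constraints are violated by at most $\tau$, then the original constraints hold.
\end{proof}

\section{Technical Details for Section~\ref{sec:bandit}}\label{app:bandit}

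We use two standard facts, in which $\bv$ is uniform on $\mathbb B$ and $\bu$ is uniform on $\mathbb S$.

\begin{fact}[\cite{FKM05}]\label{fact:fkm}
If $\varphi$ is Lipschitz on a neighborhood of $\bc+\zeta\mathbb B$, then $\nabla_{\bc}\,\E[\varphi(\bc+\zeta\bv)]=\frac d\zeta\,\E[\varphi(\bc+\zeta\bu)\bu]$.
\end{fact}

\begin{fact}[Poincar\'e inequality on the sphere]\label{fact:poincare}
If $d\ge2$ and $\varphi:\mathbb S\to\R$ is Lipschitz, then $\operatorname{Var}\varphi(\bu)\le\frac1{d-1}\E\|\nabla_{\mathbb S}\varphi(\bu)\|^2$, where $\nabla_{\mathbb S}$ is the spherical gradient.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
The function $\widetilde F_i$ is an average of convex functions, so it is convex. We have $\bc(\bx)+\zeta\bv-\bx=\sigma(\bc_0+\frac{r_0}2\bv-\bx)$, which has norm at most $2\sigma r$. This gives the bound on $|\widetilde F_i-F_i|$. By Fact~\ref{fact:fkm}, the chain rule and the symmetry of $\bu$, the estimate \eqref{eq:est} has mean $\nabla\widetilde F_i(\bw)$.

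For the second moment, fix $\xi_i$ and put $\varphi(\bu)=f_i(\bc(\bw)+\zeta\bu,\xi_i)$. This function is Lipschitz, because $f_i(\cdot,\xi_i)$ is convex and the query points form a compact subset of the interior of $\cX$.

Let $d\ge2$, and write $\mathbf s(\bu)=\nabla f_i(\bc(\bw)+\zeta\bu,\xi_i)$. The map $\bu'\mapsto\varphi(\bu')-\zeta\ip{\mathbf s(\bu)}{\bu'}$ is minimized on $\mathbb S$ at $\bu'=\bu$. So wherever $\nabla_{\mathbb S}\varphi(\bu)$ exists, it is the tangential part of $\zeta\mathbf s(\bu)$. The variables $\varphi(\bu)$ and $\varphi(-\bu)$ have the same law, and Fact~\ref{fact:poincare} gives
\[
\E_{\bu}\big(\varphi(\bu)-\varphi(-\bu)\big)^2\le4\operatorname{Var}\varphi(\bu)\le\frac{4\zeta^2}{d-1}\,\E_{\bu}\|\mathbf s(\bu)\|^2 .
\]
Averaging over $\xi_i$ and using A.\ref{a:grad}, we obtain $\E\|\bg\|^2\le\frac{d^2}{d-1}G_i^2\le2dG_i^2$.

For $d=1$, the difference quotient lies between the subgradients at the two query points. Its square is at most the sum of their squares, so $\E\|\bg\|^2\le2G_i^2$.
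\end{proof}

\end{document}
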